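# Detecting Carryover under Unrestricted Re-enrollment in Master Protocol Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

In a master protocol trial with re-enrollment, the added effect of the current treatment can be estimated without assumptions about who returns. We determine how far this assumption-free approach extends to carryover, the effect of an earlier treatment on a later response. We consider two episodes, with $J$ arms in the first and $K$ in the second. For a common re-enrollment rate $r>1/J$, we find the exact threshold $\kappa^*=(1-r)/\{r(J-1)\}$. Selective re-enrollment alone can produce every table of second-episode means in which the previous arm explains at most a fraction $\kappa^*$ of each arm's outcome variance. If all sequences are allowed and $K\ge J-1$, this fails for every larger fraction. The converse comes from a nuclear-norm inequality that detects carryover missed by all arm-by-arm selection bounds. We then study sample size for bounded outcomes, $K=J$ and equal allocation. Order $J/\delta^4$ participants suffice to detect every table at root-mean-square distance at least $\delta$ from those that selection can produce. At any fixed rate, and for sufficiently small $\delta\ge J^{-1/2}$, every valid test needs order $J/\{\delta^4\log^2(1/\delta)\}$. In contrast, order $J/\delta^2$ suffices if the first treatment is known not to affect who returns.

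**Keywords:** Carryover; Causal inference; Minimax lower bounds; Partial identification; Platform trials; Selection bias.

## 1. Introduction

Master protocols evaluate many therapies within one trial (Woodcock and LaVange, 2017). A participant who finishes one substudy is often eligible for another, so the trial accumulates data on treatment sequences. Participants decide whether to return, however, and that decision may depend on both the first treatment and unmeasured prognosis (Kahan et al., 2021).

Wan et al. (2026) showed that this selection is harmless for the *added effect* of the current treatment. Their weighting and stratification estimators are consistent and asymptotically normal under any re-enrollment mechanism. In the SIMPLIFY trial, they found slightly different effects in the two episodes and named selection and carryover as possible explanations. They identified the study of carryover as an opportunity created by re-enrollment and left its statistical development open.

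Carryover is harder because the relevant randomization precedes the decision to return. People who return after one arm need not resemble those who return after another. We therefore ask when carryover can be established with re-enrollment left unrestricted, and how many participants this takes.

Tests for carryover are classical in crossover trials (Grizzle, 1965) and have recently been developed for switchback experiments (Liu and Zhong, 2026). Selection after randomization is the subject of a separate literature, which includes trimming bounds (Zhang and Rubin, 2003; Lee, 2009), the instrumental inequality (Pearl, 1995) and the sharp tests of Kwon and Roth (2024). Those results concern a single outcome and would be applied here to one second-episode arm at a time. A master protocol has further structure. The second arm is assigned after the decision to return, so one selection mechanism must account for all second-episode arms at once.

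Related structure appears in physics. Selective detection can imitate nonlocal correlations (Pearle, 1970), and classical correlations with limited communication form polytopes (Tavakoli et al., 2020). Nuclear norms have been used to bound correlation tables (de Vicente, 2015). The square-root behavior in our Theorem 2 parallels that of random access codes (Ambainis et al., 2008). For a different latent-mixture hypothesis, Bădescu and O'Donnell (2019) proved a testing lower bound that is quadratic in the inverse separation.

Our lower bound uses the moment-matching method of Lepski et al. (1999) and Cai and Low (2011), together with Gauss quadrature as in Wu and Yang (2020). The closest matrix result is that of Thépaut and Verzelen (2021), on estimating the nuclear norm of a fully observed Gaussian matrix. Our problem needs a different construction, because outcomes are binary, most sequences may go unobserved, and every null table must come from an actual re-enrollment mechanism.

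We make three contributions. First, we prove a nuclear-norm inequality that holds under every re-enrollment mechanism when carryover is absent, and we give a construction showing that the resulting threshold is exact. Second, for binary outcomes and $K\ge J$, we show that the size up to which selection can imitate every pattern is of order $J^{-1/2}$. The corresponding size for arm-by-arm analysis does not decrease with $J$. Third, for many-arm trials with $K=J$ and equal allocation, we determine the sample size needed to detect an unspecified pattern, up to a squared logarithm. Its exponent in the inverse separation is four.

Section 2 gives the setup and estimands, and Section 3 states the results. Section 4 evaluates the threshold numerically, Section 5 applies it to the SIMPLIFY design, and Section 6 discusses limitations. Proofs are in the Supplementary Materials.

## 2. Motivating Trial, Setup, and Estimand

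### 2.1 The SIMPLIFY trial

SIMPLIFY studied the discontinuation of hypertonic saline (HS) or dornase alfa (DA) in cystic fibrosis (Mayer-Hamblett et al., 2023). Participants taking both therapies were randomized to one substudy, and then to continue or stop the corresponding therapy. About 58% later entered the other substudy and were randomized again (Wan et al., 2026).

Suppose that people who stop DA fare worse if they previously stopped HS. Stopping HS may have changed their response. It may instead have changed only which of them came back.

### 2.2 Setup

Consider $n$ independent participants from one population. The first-episode arms are $a\in\{1,\dots,J\}$, with $J\ge2$, and the second-episode arms are $b\in\{1,\dots,K\}$. Let $R^{(a)}\in\{0,1\}$ indicate whether a participant would re-enroll after arm $a$. When $R^{(a)}=1$, let $Y^{(a,b)}$ be the potential second-episode outcome under the sequence $(a,b)$. A *population* is any joint law of these variables.

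We observe the assignments $(A_1,A_2)$, the indicator $R=R^{(A_1)}$ and, if $R=1$, the outcome $Y=Y^{(A_1,A_2)}$. For convenience, $A_2$ is drawn for everyone and goes unused when $R=0$. It is revealed only after the decision to return.

**Assumption 1 (Randomization).** The pair $(A_1,A_2)$ is independent of all potential variables, and each sequence has a known positive probability.

Assumption 1 does not restrict re-enrollment. Remark 1 covers designs that forbid some sequences. We omit covariates and first-episode outcomes. Our tests remain valid if these are recorded, and so do our lower bounds, because in each construction they can be taken independent of everything else.

**Definition 1 (No carryover).** A population has no carryover if there are variables $Y^{(1)},\dots,Y^{(K)}$ such that $Y^{(a,b)}=Y^{(b)}$ whenever $R^{(a)}=1$.

Write
$$
r_a=\mathbb P(R^{(a)}=1),\qquad r=\frac1J\sum_a r_a,\qquad m_{ab}=\mathbb E(Y^{(a,b)}\mid R^{(a)}=1).
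$$
These quantities are identified under Assumption 1. Products containing $r_a$ are read as zero when $r_a=0$.

We say that re-enrollment is *random* if all the $R^{(a)}$ equal one coin flip that is independent of the outcomes. In that case $m_{ab}-m_{a'b}$ is an average carryover effect. Every observed-data law with equal rates $r_a$ arises from such a population: draw $Y^{(a,b)}$ from the observed law of its cell.

### 2.3 Estimand

We use two measures of apparent carryover. For the first, let $\mu_b$ and $\sigma_b^2$ be the mean and variance of the outcome among returners on arm $b$, pooling first arms with weights $r_a/(Jr)$. Assume $0<\sigma_b<\infty$, and define
$$
D_{ab}=\frac{r_a}{r}\,\frac{m_{ab}-\mu_b}{\sigma_b},\qquad \kappa_b=\frac1J\sum_a D_{ab}^2 .
$$
Each column of $D$ sums to zero. With equal rates, $\kappa_b$ is the fraction of outcome variance in arm $b$ that is explained by the previous arm.

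For the second measure, suppose that outcomes lie in $[-1,1]$. Let $X=(R,RY)$ and
$$
Q_{ab}=\mathbb E(X\mid A_1=a,A_2=b)=(r_a,\;r_am_{ab}).
$$
We write $|\cdot|$ for Euclidean length, $\|Q\|^2=(JK)^{-1}\sum_{a,b}|Q_{ab}|^2$ for the squared root-mean-square norm of a table, and $\langle\cdot,\cdot\rangle$ for its inner product. The nuclear, Frobenius and operator norms of a matrix are $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$.

The tables $Q$ produced by populations with no carryover form the polytope
$$
\mathcal C=\operatorname{conv}\Big\{(\rho_a,\rho_ay_b)_{a,b}:\ \rho\in\{0,1\}^J,\ y\in\{-1,1\}^K\Big\}.
$$

**Definition 2 (Irreducible carryover).** The irreducible carryover is $\Delta=\min_{Q'\in\mathcal C}\|Q-Q'\|$.

To interpret $\Delta$, let $Y^{(0,b)}\in[-1,1]$ be any reference response that is not indexed by the first arm, such as the response to $b$ after a first episode on control. Put
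$$
\Gamma_{ab}=\mathbb E\big\{R^{(a)}(Y^{(a,b)}-Y^{(0,b)})\big\}.
$$
This is $r_a$ times the average carryover effect among those who return after $a$.

**Proposition 1.** For outcomes in $[-1,1]$, any re-enrollment mechanism and $\Gamma\ne0$,
$$
\|\Gamma\|-2\,\frac{\|\Gamma\|_{\rm op}}{\|\Gamma\|_F}\ \le\ \Delta\ \le\ \|\Gamma\|.
$$

Thus $\Delta$ never overstates the size of carryover. If $\Gamma$ has $J$ comparable singular values, $\Delta$ recovers that size to within $O(J^{-1/2})$, however participants select themselves.

## 3. Identification and Inference

### 3.1 An exact threshold

For $r\in(0,1)$, define
$$
\kappa^*=\frac{1-r}{r(J-1)}.
$$

**Theorem 1.** Suppose Assumption 1 holds and outcomes are real-valued.

a) Every population with no carryover, whether or not its rates $r_a$ are equal, satisfies
$$
\|D\|_*\le\sqrt{JK\,\frac{1-r}{r}}. \tag{1}
$$

b) Let $1/J<r<1$. Prescribe any $\mu_b$, any $\sigma_b>0$, and any $D$ with zero column sums and $\max_b\kappa_b\le\kappa^*$. Some population with no carryover and all rates equal to $r$ has exactly these values.

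c) Let $1/J<r<1$, $K\ge J-1$ and $\kappa^*<\kappa\le1$. Some population with random re-enrollment at rate $r$ has $\kappa_b=\kappa$ for every $b$ and violates (1).

Inequality (1) involves only re-enrollment rates and the means and variances of observed outcomes. It requires no bound on the outcomes of people who do not return.

The observed-data law in b) also arises under random re-enrollment, where the differences in $D$ are causal. No level-$\alpha$ test of no carryover has power above $\alpha$ against that population, at any sample size. By c), the constant $\kappa^*$ in b) cannot be increased.

**Remark 1.** Suppose that arm $b$ can follow only the first arms in a set $E_b$. Part b) still holds, with the same $\kappa^*$, when $\mu_b$, $\sigma_b$, the column sum and the average defining $\kappa_b$ are taken over $E_b$. Part a) applies to every rectangular block of allowed sequences.

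With binary outcomes, the rates and means determine the whole observed-data law. We can therefore compare joint analysis with every possible arm-by-arm analysis. Code the outcomes as $\pm1$. Let $\delta^*(J,K,r)$ be the largest $\delta\le1$ such that every table with $\max_{a,b}|m_{ab}|\le\delta$ arises from a binary population with no carryover and all rates equal to $r$.

**Theorem 2.** Fix $r\in(0,1)$.

a) For every $J\ge2$, $\ \delta^*(J,1,r)=\min\{1,(1-r)/r\}$.

b) As $J\to\infty$ with $K\ge J$, the quantity $\delta^*(J,K,r)$ is of order $J^{-1/2}$. If also $K/J\to\infty$, then
$$
\delta^*(J,K,r)=\{1+o(1)\}\sqrt{\frac{2(1-r)}{\pi rJ}} .
$$

Hence there are patterns of size $O(J^{-1/2})$ that refute no carryover, although the data from each second-episode arm alone are fully compatible with it.

### 3.2 A test for unspecified patterns

From now on, let $K=J$, let $(A_1,A_2)$ be uniform, and let outcomes lie in $[-1,1]$. Write $c_i$ for the sequence assigned to participant $i$, and set $n_0=\lfloor n/2\rfloor$.

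The first half of the sample is used to fit the best explanation by selection. Define
$$
\tilde Q_{ab}=\frac{J^2}{n_0}\sum_{i\le n_0}X_i\,I\{c_i=(a,b)\},\qquad
\hat Q=\arg\min_{Q'\in\mathcal C}\|\tilde Q-Q'\|.
$$
This step is a form of max-norm matrix estimation (Srebro and Shraibman, 2005; Cai and Zhou, 2016). The second half is used to check whether participants on the same sequence have correlated residuals:
$$
U=\frac{J^2}{n_0(n_0-1)}\sum_{\substack{n_0<i,i'\le2n_0\\ i\ne i'}}I(c_i=c_{i'})\,(X_i-\hat Q_{c_i})^\top(X_{i'}-\hat Q_{c_{i'}}).
$$
For a target separation $\delta\in(0,1]$, the test rejects when $U\ge\delta^2/2$.

### 3.3 Minimax sample size

**Theorem 3.** Suppose Assumption 1 holds with $K=J$, equal allocation and outcomes in $[-1,1]$. There is an absolute constant $C$ for which the following statements hold.

a) If $n\ge CJ/\delta^4$, the test in Section 3.2 has level $0.05$ over all populations with no carryover. Its power is at least $0.95$ whenever $\Delta\ge\delta$.

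b) For each $r\in(0,1)$ there are $c_r,\delta_r>0$ with the following property. Let $J^{-1/2}\le\delta\le\delta_r$ and
$$
n\le\frac{c_rJ}{\delta^4\log^2(1/\delta)}.
$$
Take any test with level $0.05$ over binary populations with no carryover and all rates equal to $r$. Its power is at most $0.12$ at some binary population with random re-enrollment at rate $r$ and $\Delta\ge\delta$.

c) If the null hypothesis is narrowed by assuming $R^{(1)}=\dots=R^{(J)}$, then some test attains the level and power in a) whenever $n\ge CJ/\delta^2$.

In b), the re-enrollment rate is known and is the same after every arm. Under the alternative, there is no selection at all. The extra participants are needed only to rule out the possibility of selection.

The proof rests on the fact that selection can produce any sum of rank-one sign tables with a small enough total weight. We choose the weights so that this sum resembles another such sum plus independent carryover effects of size about $\delta$. In a sense made precise by equation (5), the two agree on all groups of up to order $\log(1/\delta)$ participants. Larger groups carry little information below the stated sample size.

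The fourth power arises because the pattern is unspecified. For a prespecified sign table $w$, no carryover implies $\mathbb E(w_{A_1A_2}RY)\le\|w\|_{\rm op}/J$. By Hoeffding's inequality, an excess of $\delta$ over this bound can be detected with $O(\delta^{-2})$ participants in total.

## 4. Numerical Illustration

Table 1 evaluates the threshold in Theorem 1. The quantity $\sqrt{\kappa^*}$ is the corresponding root-mean-square deviation of the cell means, in outcome standard deviations.

**Table 1.** Thresholds computed from the formula for $\kappa^*$.

| $J$ | $\kappa^*$, $r=0.58$ | $\sqrt{\kappa^*}$, $r=0.58$ | $\kappa^*$, $r=0.90$ | $\sqrt{\kappa^*}$, $r=0.90$ |
|---|---|---|---|---|
| 2 | 0.724 | 0.85 | 0.111 | 0.33 |
| 4 | 0.241 | 0.49 | 0.037 | 0.19 |
| 8 | 0.103 | 0.32 | 0.016 | 0.13 |
| 12 | 0.066 | 0.26 | 0.010 | 0.10 |
| 20 | 0.038 | 0.20 | 0.006 | 0.08 |

For a binary example, take $r=0.58$, $J=12$ and $K=11$. Assign response probabilities of 37% and 63% according to the eleven balanced columns of a normalized Hadamard matrix of order 12. Then $D$ has eleven equal singular values and $\kappa_b=0.26^2>\kappa^*$, so (1) fails. By Theorem 2 a), arm-by-arm analysis could not refute no carryover even if the probabilities were 14% and 86%.

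## 5. Application: The SIMPLIFY Design

Among participants on both therapies, SIMPLIFY has $J=4$ first-episode cells, defined by substudy and assignment. Take the re-enrollment rate to be $0.58$ in each. By Theorem 1 b) and Remark 1, selection can reproduce every table of means in which the first cell explains at most 24% of the variance in each second-episode arm.

Stopping DA can follow only the two cells of the HS substudy. For this arm, the guarantee covers any difference between the two means up to $2\sqrt{\kappa^*}\approx0.98$ pooled standard deviations. If that standard deviation is at least 3.1 percentage points, the range includes the trial's entire 3-point non-inferiority margin. Equal re-enrollment rates across arms offer no protection, since the construction has exactly equal rates.

This calculation uses the design and the reported rate, not participant-level data. It concerns means and pooled variances, and other features of a particular outcome distribution may carry further information.

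## 6. Discussion

The assumption-free inference of Wan et al. (2026) extends to carryover only within the limits found here. Below an explicit threshold, every table of means can be due to selection. Adding arms lowers the threshold, because a single decision to return must explain more responses. Even so, searching for an unspecified pattern in a many-arm trial requires about $\delta^{-4}$ participants per arm. Order $\delta^{-2}$ would suffice if treatment could not affect who returns.

The gain from additional arms depends on the pattern. Effects specific to pairs of treatments can give $D$ high rank and benefit fully. A standardized effect shared by all second-episode arms gives $D$ rank one, and (1) then gains nothing from additional arms.

We have not closed the factor $\log^2(1/\delta)$ between parts a) and b) of Theorem 3. The lower bound concerns large $J$ and equal allocation, and its constants are not optimized. We make no claim that projection onto $\mathcal C$ is computationally efficient, although checking (1) requires only a singular value decomposition. Designs that concentrate on selected sequences, and trials with more than two episodes, remain to be studied.

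## References

Ambainis, A., Leung, D., Mančinska, L. and Ozols, M. (2008). Quantum random access codes with shared randomness. arXiv:0810.2937.

Bădescu, C. and O'Donnell, R. (2019). Lower bounds for testing complete positivity and quantum separability. arXiv:1905.01542.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39, 1012–1041.

Cai, T. T. and Zhou, W.-X. (2016). Matrix completion via max-norm constrained optimization. *Electronic Journal of Statistics* 10, 1493–1525.

de Vicente, J. I. (2015). Simple conditions constraining the set of quantum correlations. *Physical Review A* 92, 032103.

Goldstein, L. (2010). Bounds on the constant in the mean central limit theorem. *Annals of Probability* 38, 1672–1689.

Grizzle, J. E. (1965). The two-period change-over design and its use in clinical trials. *Biometrics* 21, 467–480.

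Horn, A. (1954). Doubly stochastic matrices and the diagonal of a rotation matrix. *American Journal of Mathematics* 76, 620–630.

Kahan, B. C., White, I. R., Eldridge, S. and Hooper, R. (2021). Independence estimators for re-randomisation trials in multi-episode settings: a simulation study. *BMC Medical Research Methodology* 21, 235.

Kwon, S. and Roth, J. (2024). Testing mechanisms. arXiv:2404.11739.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Lee, D. S. (2009). Training, wages, and sample selection: estimating sharp bounds on treatment effects. *Review of Economic Studies* 76, 1071–1102.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, 221–253.

Liu, J. and Zhong, L. (2026). Randomization tests in switchback experiments. arXiv:2602.23257.

Mayer-Hamblett, N. et al. (2023). Discontinuation versus continuation of hypertonic saline or dornase alfa in modulator treated people with cystic fibrosis (SIMPLIFY). *Lancet Respiratory Medicine* 11, 329–340.

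Pearl, J. (1995). On the testability of causal models with latent and instrumental variables. *Uncertainty in Artificial Intelligence* 11, 435–443.

Pearle, P. M. (1970). Hidden-variable example based upon data rejection. *Physical Review D* 2, 1418–1425.

Srebro, N. and Shraibman, A. (2005). Rank, trace-norm and max-norm. *Conference on Learning Theory*, 545–560.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

Tavakoli, A., Zambrini Cruzeiro, E., Brask, J. B., Gisin, N. and Brunner, N. (2020). Informationally restricted quantum correlations. *Quantum* 4, 332.

Thépaut, S. and Verzelen, N. (2021). Optimal estimation of Schatten norms of a rectangular matrix. arXiv:2111.13551.

Wan, S., Qian, Y., Yi, Y., Mayer-Hamblett, N., Heagerty, P. J. and Ye, T. (2026). Evolving longitudinal patient histories and re-enrollment in master protocol trials. arXiv:2604.25064.

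Woodcock, J. and LaVange, L. M. (2017). Master protocols to study multiple therapies, multiple diseases, or both. *New England Journal of Medicine* 377, 62–70.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics* 48, 1981–2007.

Zhang, J. L. and Rubin, D. B. (2003). Estimation of causal effects via principal stratification when some outcomes are truncated by "death". *Journal of Educational and Behavioral Statistics* 28, 353–368.

---

# Supplementary Materials

Throughout, $\rho=(R^{(1)},\dots,R^{(J)})^\top$, and $x=J^{-1}\sum_a\rho_a$ is the fraction of first arms after which a participant would return. Let $\Pi$ be the orthogonal projection onto vectors with zero sum. Then
$$
\mathbb Ex=r,\qquad \Pi\rho=\rho-x\mathbf 1,\qquad |\Pi\rho|^2=Jx(1-x).
$$

## Web Appendix A.

### Proof of Proposition 1

Replacing each $Y^{(a,b)}$ by $Y^{(0,b)}$ gives a table $Q^0\in\mathcal C$, and $Q=Q^0+(0,\Gamma)$. This proves the upper bound.

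Every vertex $Q'$ of $\mathcal C$, and hence every $Q'\in\mathcal C$, satisfies $|\langle(0,\Gamma),Q'\rangle|\le\|\Gamma\|_{\rm op}/\sqrt{JK}$. Applying this to $Q^0$ and $Q'$ gives
$$
\|\Gamma\|\,\|Q-Q'\|\ge\langle(0,\Gamma),Q-Q'\rangle\ge\|\Gamma\|^2-\frac{2\|\Gamma\|_{\rm op}}{\sqrt{JK}}.
$$
Divide by $\|\Gamma\|=\|\Gamma\|_F/\sqrt{JK}$. ∎

### Proof of Theorem 1 a)

Let $Z_b=(Y^{(b)}-\mu_b)/\sigma_b$, with $Z=0$ when $x=0$. The definitions of $D$, $\mu_b$ and $\sigma_b$ give
$$
\mathbb E(\rho Z^\top)=rD,\qquad \mathbb E(xZ)=0,\qquad \mathbb E(x|Z|^2)=rK.
$$
Therefore $rD=\mathbb E\{(\Pi\rho)Z^\top\}$. A matrix $uv^\top$ has nuclear norm $|u||v|$. By convexity of the norm and the Cauchy–Schwarz inequality,
$$
r\|D\|_*\le\mathbb E\big\{\sqrt{Jx(1-x)}\,|Z|\big\}
\le\sqrt{J\,\mathbb E(1-x)}\sqrt{\mathbb E(x|Z|^2)}
=\sqrt{JKr(1-r)}.\qquad∎
$$

### Proof of Theorem 1 b) and Remark 1

Since $1<rJ<J$, there is a random integer $N\in\{1,\dots,J\}$ with mean $rJ$. Given $N$, let $\rho$ indicate a uniformly chosen subset of size $N$. All rates then equal $r$.

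The matrix $\mathbb E(\rho\rho^\top\mid N)$ has diagonal entries $N/J$ and off-diagonal entries $N(N-1)/\{J(J-1)\}$. Each column $D_b$ of $D$ sums to zero, so
$$
\mathbb E(\rho\rho^\top\mid N)\,D_b=\frac{N(J-N)}{J(J-1)}\,D_b .
$$
Define $V_b=\rho^\top D_b/(\kappa^*N)$. Since $\mathbb E(J-N)=J(1-r)=J(J-1)r\kappa^*$, we obtain
$$
\mathbb E(\rho V_b)=rD_b,\qquad \mathbb E(NV_b^2)=\frac{r|D_b|^2}{\kappa^*}.
$$
The first identity says that $\mathbb E(V_b\mid R^{(a)}=1)=D_{ab}$. By the second, the pooled second moment of $V_b$ among returners is
$$
s_b^2=\frac1{Jr}\sum_a\mathbb E(\rho_aV_b^2)=\frac{\kappa_b}{\kappa^*}\le1.
$$
Take independent standard normal variables $\varepsilon_b$ and set
$$
Y^{(b)}=\mu_b+\sigma_b\Big(V_b+\sqrt{1-s_b^2}\;\varepsilon_b\Big).
$$
This population has no carryover and has the prescribed means and variances.

For Remark 1, extend $D_b$ by zero outside $E_b$ and use the same $V_b$. Its second moment pooled over $E_b$ is at most $\mathbb E(NV_b^2)/(r|E_b|)=\kappa_b/\kappa^*\le1$. Use that second moment as $s_b^2$. ∎

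### Proof of Theorem 1 c)

A vector is the diagonal of a real symmetric matrix with a given spectrum whenever the spectrum majorizes it (Horn, 1954). Hence there is a $K\times K$ orthogonal projection of rank $J-1$ with constant diagonal. Write it as $O^\top O$, where $O$ has $J-1$ orthonormal rows.

Embed the columns of $O$ isometrically in the zero-sum subspace of $\mathbb R^J$, and rescale them to squared length $J\kappa$. The resulting matrix $D$ has $\kappa_b=\kappa$ and $J-1$ equal nonzero singular values. Thus
$$
\|D\|_*^2=(J-1)\|D\|_F^2=(J-1)JK\kappa>JK(1-r)/r .
$$
Random re-enrollment with $Y^{(a,b)}=D_{ab}+\sqrt{1-\kappa}\,\varepsilon_b$ realizes this matrix. ∎

## Web Appendix B.

### Proof of Theorem 2 a)

Suppose $\max_a|m_{a1}|\le\min\{1,(1-r)/r\}$. Let $Y^{(1)}$ be a fair sign and set $\mathbb P(R^{(a)}=1\mid Y^{(1)})=r(1+m_{a1}Y^{(1)})$. This gives the required rates and means.

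Conversely, if two rows have means $\delta$ and $-\delta$, each value of $Y^{(1)}$ has probability at least $r(1+\delta)/2$. Hence $r(1+\delta)\le1$. ∎

### Proof of Theorem 2 b)

For independent centered variables $\xi_a$ with total variance $s^2>0$, the Wasserstein-1 distance from their sum to $N(0,s^2)$ is at most $s^{-2}\sum_a\mathbb E|\xi_a|^3$ (Goldstein, 2010). If $|\xi_a|\le B$, it follows that, for any constant $z$,
$$
\mathbb E\Big|z+\sum_a\xi_a\Big|\ge s\sqrt{2/\pi}-B,\qquad
\mathbb E\Big|\sum_a\xi_a\Big|\le s\sqrt{2/\pi}+B. \tag{2}
$$
Write $v_r=r(1-r)$ and $\beta=\sqrt{2v_r/\pi}$.

*Lower bound.* Let the $\rho_a$ be independent Bernoulli($r$) variables. The compact convex set
$$
\mathcal K=\big\{r^{-1}\mathbb E\{\rho f(\rho)\}:\ f:\{0,1\}^J\to[-1,1]\big\}
$$
has support function $h(c)/r$, where $h(c)=\mathbb E|c^\top\rho|$. If each column of $m$ lies in $\mathcal K$, we can realize $m$ by drawing each sign $Y^{(b)}$ with the corresponding conditional mean $f_b(\rho)$. Comparing support functions with those of a cube gives
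$$
\delta^*\ge r^{-1}\min_{\|c\|_1=1}h(c).
$$

Fix $c$ with $\|c\|_1=1$. Conditioning on all coordinates of $\rho$ but one gives $h(c)\ge v_r\|c\|_\infty$. Also, (2) gives $h(c)\ge\beta|c|-\|c\|_\infty$. With $B_r=1+1/v_r$, these imply $h(c)\ge\beta|c|/B_r$. So $h(c)\ge\beta/\sqrt J$ whenever $|c|\ge B_r/\sqrt J$.

If instead $|c|<B_r/\sqrt J$, the coordinates with $|c_a|>J^{-3/4}$ have total absolute value at most $B_r^2J^{-1/4}$. Condition on the corresponding $\rho_a$ and apply (2) to the rest:
$$
h(c)\ge\frac{\beta(1-B_r^2J^{-1/4})}{\sqrt J}-J^{-3/4}.
$$
Therefore $\delta^*\ge\{1-o(1)\}\beta/(r\sqrt J)$, uniformly in $K$.

*Upper bound.* Let $w$ be a sign table with columns $w_b$. For a population with no carryover that realizes $m=\delta^*w$,
$$
r\delta^*\sum_b|\Pi w_b|^2=\sum_b w_b^\top\,\mathbb E(\Pi\rho\,Y^{(b)})\le\mathbb E\sum_b|w_b^\top\Pi\rho|.
$$
Let $g(\rho)$ be the mean of $|u^\top\Pi\rho|$ over uniform sign vectors $u$. By (2), $g(\rho)\le\sqrt{2Jx(1-x)/\pi}+1$. Jensen's inequality then gives $\mathbb Eg(\rho)\le\beta\sqrt J+1$ in every population with rate $r$. The last display is therefore at most $K(\beta\sqrt J+1)+\Psi(w)$, where
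$$
\Psi(w)=\max_{\rho\in\{0,1\}^J}\sum_b\big\{|w_b^\top\Pi\rho|-g(\rho)\big\}.
$$

Now average over uniform $w$. Symmetrization and contraction (Ledoux and Talagrand, 1991), with independent signs $\epsilon_b$, give
$$
\mathbb E\Psi(w)\le2\,\mathbb E\max_\rho\Big(\sum_b\epsilon_bw_b\Big)^{\!\top}\Pi\rho\le2\sqrt{JK}\cdot\frac{\sqrt J}2=J\sqrt K .
$$
Since $\mathbb E|\Pi w_b|^2=J-1$,
$$
\delta^*\le\frac{\beta\sqrt J+1+J/\sqrt K}{r(J-1)} .
$$
Both claims follow. ∎

## Web Appendix C.

### Proof of Theorem 3 a) and c)

Let $d=\|\hat Q-Q\|$. Since $\hat Q\in\mathcal C$, we always have $d\ge\Delta$.

Suppose $Q\in\mathcal C$. The projection inequality gives
$$
d^2\le\langle\tilde Q-Q,\hat Q-Q\rangle\le\max_V\langle\tilde Q-Q,V\rangle-\langle\tilde Q-Q,Q\rangle,
$$
where $V$ ranges over the at most $4^J$ vertices of $\mathcal C$. The last term has mean zero. Each $\langle\tilde Q,V\rangle$ is an average of $n_0$ independent variables in $[0,2]$. Hoeffding's lemma and the sub-Gaussian maximal inequality give $\mathbb Ed^2\le\sqrt{2J\log4/n_0}\le2\sqrt{J/n_0}$. Hence, under the null,
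$$
\mathbb P(d^2>\delta^2/4)\le8\delta^{-2}\sqrt{J/n_0}. \tag{3}
$$

Given the first half of the sample, $U$ is a U-statistic with mean $d^2$. Both $X$ and the entries of $\hat Q$ lie in a triangle of diameter 2. The kernel therefore has second moment at most $16J^2$. Its conditional mean given one observation in cell $c$ is $(X-\hat Q_c)^\top(Q_c-\hat Q_c)$, which has second moment at most $4d^2$. Thus
$$
\operatorname{Var}(U\mid\hat Q)\le\frac{16d^2}{n_0}+\frac{64J^2}{n_0^2}.
$$
Rejecting when $d^2\le\delta^2/4$, or failing to reject when $d\ge\delta$, requires $|U-d^2|\ge\max(d^2,\delta^2)/4$. By Chebyshev's inequality, this has conditional probability at most
$$
\frac{256}{n_0\delta^2}+\frac{1024J^2}{n_0^2\delta^4}. \tag{4}
$$
Bounds (3) and (4) prove a).

For c), project instead onto the tables in $\mathcal C$ with identical rows. This convex set contains $Q$ under the narrower null. The projection can be computed by first averaging the rows of $\tilde Q$ and then projecting, and the second step cannot increase the distance to $Q$. Because $|X|^2\le2$, we get $\mathbb Ed^2\le2J/n_0$. So (3) is replaced by $8J/(n_0\delta^2)$, while $d\ge\Delta$ and (4) are unchanged. ∎

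### Three lemmas

Fix $r\in(0,1)$ and put $\gamma=\frac14\min\{1,(1-r)/r\}$.

**Lemma 1.** Let $L=\sum_l\lambda_lu_lv_l^\top$ be a finite sum, with sign vectors $u_l,v_l$, weights $\lambda_l>0$ and $s=\sum_l\lambda_l\le\gamma$. Some binary population with no carryover has all rates equal to $r$ and $m=L$.

*Proof.* If the sum is empty, use independent fair signs and random re-enrollment. Otherwise, draw a type $l$ with probability $\lambda_l/s$ and an independent fair sign $\epsilon$. Set $Y^{(b)}=\epsilon v_{lb}$, and draw $R^{(a)}$ with success probability $r(1+s\epsilon u_{la})\in[0,1]$. Then $\mathbb ER^{(a)}=r$ and $\mathbb E(R^{(a)}Y^{(b)})=rL_{ab}$. ∎

The next lemma is a form of the classical Riesz interpolation formula.

**Lemma 2.** Let $k\ge1$ be an integer and let $\Lambda,\tau>0$. There is a finitely supported signed measure $\nu$ on $(0,\Lambda]$ such that
$$
\int\lambda^2\,d\nu=\tau^2,\qquad \int\lambda^{2j}\,d\nu=0\quad(2\le j\le k),\qquad \int\lambda\,d|\nu|=\frac{(2k-1)\tau^2}{\Lambda}.
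$$

*Proof.* For $l=1,\dots,k$, let
$$
z_l=\Lambda\sin\frac{(2l-1)\pi}{2(2k-1)},\qquad \alpha_l=\frac1{z_l}\prod_{i\ne l}\frac{z_i^2}{z_i^2-z_l^2}.
$$
Lagrange interpolation in the variable $z^2$ gives $\sum_l\alpha_lp(z_l)=p'(0)$ for every odd polynomial $p$ of degree at most $2k-1$. The sign of $\alpha_l$ is $(-1)^{l-1}$.

The odd polynomial $p(z)=\sin\{(2k-1)\arcsin(z/\Lambda)\}$ satisfies $p(z_l)=(-1)^{l-1}$. Hence $\sum_l|\alpha_l|=p'(0)=(2k-1)/\Lambda$. Give $\nu$ mass $\tau^2\alpha_l/z_l$ at $z_l$, and apply the interpolation identity to $p(z)=z^{2j-1}$. ∎

**Lemma 3.** For each integer $q\ge1$, there is a random variable $W_0$ with $|W_0|\le2\sqrt q$ that has the standard normal moments through degree $2q-1$ and satisfies $\mathbb Ee^{sW_0}\le e^{s^2/2}$ for all real $s$.

*Proof.* Take the $q$-point Gauss quadrature law for the standard normal distribution (Szegő, 1975). It is exact through degree $2q-1$. Its nodes are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{q-1}$, so they lie in $[-2\sqrt q,2\sqrt q]$.

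Let $p$ be the polynomial of degree at most $2q-1$ that matches $e^{sz}$ and its derivative at the nodes. The Hermite remainder formula gives $p(z)\le e^{sz}$ for all $z$. For standard normal $G$, we therefore have $\mathbb Ee^{sW_0}=\mathbb Ep(W_0)=\mathbb Ep(G)\le e^{s^2/2}$. ∎

### Proof of Theorem 3 b)

Set
$$
\tau=\frac{7\delta}r,\qquad k=\lceil\log_2\tau^{-2}\rceil,\qquad \Lambda=\frac{20(2k-1)\tau^2}{\gamma},\qquad q=\Big\lfloor\frac1{64\tau^2}\Big\rfloor .
$$
Choose $\delta_r$ small enough that $\Lambda\le1/2$ and $q\ge3$. It will be reduced further below. Choose $c_r$ so that the assumed bound on $n$ implies
$$
n\le\frac{3J}{8\Lambda^2}.
$$
Take $\nu$ from Lemma 2. Then $\int\lambda\,d|\nu|=\gamma/20$.

It suffices to consider an experiment in which all $n$ participants provide an outcome. In this experiment, the cells $\omega=(c_1,\dots,c_n)$ are independent and uniform, and the signs $y_i$ are conditionally independent with means $M_{c_i}$. Deleting each outcome independently with probability $1-r$ gives the trial data for any binary population with rates $r$ and $m=M$. Let $\psi(M)$ be the rejection probability of the given test.

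**Step 1: A path of random tables.** For $t\in[0,1]$, let $\{\lambda_l\}$ be a Poisson process with intensity $(1-t)\nu_++t\nu_-$, where $\nu_\pm$ are the positive and negative parts of $\nu$. Attach independent uniform sign vectors $u_l,v_l$ to each point. Independently, let $W$ be a $J\times J$ table of independent copies of $W_0$ from Lemma 3. Define
$$
L_t=\sum_l\lambda_lu_lv_l^\top,\qquad S_t=\sum_l\lambda_l,\qquad M_t=L_t+\tau\sqrt t\,W .
$$

Let $\chi(s)=(1-s/\gamma)_+$. Since $\mathbb ES_t\le\gamma/20$, we have $\mathbb E\chi(S_t)\ge0.95$. When $\chi(S_t)>0$, every entry of $M_t$ has absolute value at most $\gamma+2\tau\sqrt q\le1/2$. We may therefore define
$$
p_t=\mathbb E\{\chi(S_t)\psi(M_t)\},
$$
with the integrand equal to zero when $\chi(S_t)=0$. By Lemma 1 and the level of the test, $p_0\le0.05$.

**Step 2: The endpoint is far from the null.** Let $\mathcal G$ be the event that
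$$
\|W\|_F^2\ge J^2/2\qquad\text{and}\qquad\max_{u,v\in\{\pm1\}^J}u^\top Wv\le2J^{3/2}.
$$
Chebyshev's inequality, Lemma 3 and a union bound give $\mathbb P(\mathcal G^c)\le8/J^2+4^Je^{-2J}$. Because $J\ge\delta_r^{-2}$, this is at most $0.005$ for small $\delta_r$.

Suppose that $\mathcal G$ holds and $S_1<\gamma$. If $T$ is the matrix of second coordinates of any table in $\mathcal C$, then $\operatorname{tr}(W^\top T)\le2J^{3/2}$. Also $|\operatorname{tr}(W^\top L_1)|\le J^{3/2}/2$. The population with random re-enrollment and $m=M_1$ therefore has
$$
\Delta\ge\frac{r\tau\|W\|_F^2-\frac52J^{3/2}}{J\|W\|_F}\ge\frac{7\delta-5J^{-1/2}}{\sqrt2}\ge\delta .
$$
If the test had power above $0.12$ at all such populations, then $p_1\ge0.12\,(0.95-0.005)>0.113$. We will show that $p_1-p_0<0.056$, which is a contradiction.

**Step 3: No cell is crowded.** Call $\omega$ *crowded* if some cell contains at least $2q$ participants. Since $\Lambda\ge80\tau^2$, we have $n\le J/(17000\tau^4)$. Moreover, $q\ge1/(128\tau^2)$ and $\tau^2J\ge1$. Thus
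$$
\mathbb P(\omega\text{ crowded})\le J^2\Big(\frac{en}{2qJ^2}\Big)^{2q}\le J^2(50\tau^2J)^{-2q}\le\tau^{-4}50^{-2q}.
$$
This is at most $0.005$ for small $\delta_r$.

**Step 4: The effect of one rank-one term.** Fix $\omega$. Let $F(M)$ be the likelihood vector, indexed by $y\in\{\pm1\}^n$:
$$
F_y(M)=2^{-n}\prod_{i=1}^n(1+y_iM_{c_i}).
$$
Call a set $B$ of participants *even* if every first arm and every second arm occurs an even number of times in it. Let $e_j(\omega)$ be the number of even sets of size $2j$. Averaging over independent uniform sign vectors $u,v$ removes all other sets from the expansion of the product:
$$
\mathbb E_{u,v}F(M+\lambda uv^\top)=\sum_{j\ge0}\lambda^{2j}H_j(M),
$$
$$
H_{j,y}(M)=2^{-n}\sum_{\substack{B\text{ even}\\|B|=2j}}\ \prod_{i\in B}y_i\prod_{i\notin B}(1+y_iM_{c_i}).
$$
Here $H_0=F$. An even pair consists of two participants in one cell, so
$$
H_1=\frac12\sum_{a,b}\frac{\partial^2F}{\partial M_{ab}^2}.
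$$

Suppose $\max_{a,b}|M_{ab}|\le1/2$. Under $F(M)$, the variables $\xi_i=y_i/(1+y_iM_{c_i})$ are independent and centered, with variances $1/(1-M_{c_i}^2)\le4/3$. We have $H_{j,y}=F_y\sum_B\prod_{i\in B}\xi_i$, and products over distinct sets are orthogonal. The Cauchy–Schwarz inequality gives
$$
\|H_j(M)\|_1\le(4/3)^j\sqrt{e_j(\omega)} .
$$

The members of an even set can be paired by first arm, and also paired by second arm. A union bound over the two pairings gives
$$
\mathbb E\,e_j(\omega)\le\binom n{2j}\Big\{\frac{(2j-1)!!}{J^j}\Big\}^2\le\Big(\frac nJ\Big)^{2j}.
$$

**Step 5: Cancellation along the path.** Fix an uncrowded $\omega$ and put $\Phi(t)=\mathbb E\{\chi(S_t)F(M_t)\}$. The polynomials $F$ and $H_j$ have degree at most $2q-1$ in each entry of $M$. Inside expectations, we may thus replace $W$ by a standard Gaussian table, differentiate in $t$, and change back. Only finitely many Poisson configurations have $\chi(S_t)>0$, so termwise differentiation is valid.

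We use two standard identities. For a Poisson variable $N$ with mean $\mu$,
$$
\frac d{d\mu}\mathbb Ef(N)=\mathbb E\{f(N+1)-f(N)\}.
$$
For a polynomial $p$ and standard normal $G$,
$$
\frac d{dt}\mathbb Ep(z+\tau\sqrt t\,G)=\frac{\tau^2}2\,\mathbb Ep''(z+\tau\sqrt t\,G).
$$
The intensity of the Poisson process has derivative $-\nu$. With fresh sign vectors $u,v$, it follows that
$$
\Phi'(t)=\tau^2\,\mathbb E\{\chi(S_t)H_1(M_t)\}-\int\mathbb E\big\{\chi(S_t+\lambda)F(M_t+\lambda uv^\top)-\chi(S_t)F(M_t)\big\}\,d\nu(\lambda).
$$
Add and subtract $\chi(S_t)F(M_t+\lambda uv^\top)$ inside the integral, and apply Step 4. By Lemma 2, the $H_1$ terms cancel and the terms $H_2,\dots,H_k$ vanish. This leaves
$$
\begin{aligned}
\Phi'(t)={}&-\sum_{j>k}\Big(\int\lambda^{2j}d\nu\Big)\,\mathbb E\{\chi(S_t)H_j(M_t)\}\\
&-\int\mathbb E\Big[\{\chi(S_t+\lambda)-\chi(S_t)\}\,F(M_t+\lambda uv^\top)\Big]\,d\nu(\lambda).
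\end{aligned}\tag{5}
$$

Both integrands vanish unless $S_t<\gamma$. On that event, the entries of $M_t$ are bounded by $1/2$, and $F(M_t+\lambda uv^\top)$ is a probability vector because $\lambda\le1/2$. Since $\chi$ is $1/\gamma$-Lipschitz, the second line of (5) has $\ell_1$ norm at most $\gamma^{-1}\int\lambda\,d|\nu|=0.05$.

For the first line, use $|\int\lambda^{2j}d\nu|\le(\gamma/20)\Lambda^{2j-1}$ and Step 4. Integrating over $t$ gives
$$
\|\Phi(1)-\Phi(0)\|_1\le0.05+\frac\gamma{20\Lambda}\sum_{j>k}\Big(\frac{4\Lambda^2}3\Big)^j\sqrt{e_j(\omega)} .
$$
Since $4n\Lambda^2/(3J)\le1/2$ and $2^{-k}\le\tau^2$, the last term has expectation over $\omega$ at most
$$
\frac\gamma{20\Lambda}\,2^{-k}\le\frac{\gamma^2}{400}\le\frac1{6400}.
$$

**Step 6: Conclusion.** The test takes values in $[0,1]$. Given an uncrowded $\omega$, its contributions to $p_1$ and $p_0$ differ by at most $\|\Phi(1)-\Phi(0)\|_1$. Given a crowded $\omega$, they differ by at most 1. Therefore
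$$
p_1-p_0\le0.005+0.05+\frac1{6400}<0.056 .
$$
Since $p_0\le0.05$, this contradicts $p_1>0.113$. The test thus has power at most $0.12$ at some binary population with random re-enrollment at rate $r$ and $\Delta\ge\delta$. ∎
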